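\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Err}{Err}

\begin{document}

\title{Regularity and order $1/2$ convergence for stable fully coupled
forward-backward stochastic systems with deterministic Lipschitz coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

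\textbf{Abstract}: We study fully coupled forward-backward stochastic
differential equations (FBSDEs) whose coefficients are deterministic, Lipschitz
in space and $1/2$-H\"older in time. The dimensions and the horizon are
arbitrary, and the diffusion may be degenerate and depend on $Z$. Call the
equation well posed if, from every initial time and state, a solution exists and
the $L^2$ distance to it is bounded by a fixed multiple of the mismatch in the
terminal condition. We prove that every well posed equation has the
$L^2$-regularity of $Z$ known in the decoupled case. No monotonicity or smallness
is needed. Two difference systems driven by Brownian increments are then
considered. The first is a least squares control problem, and it converges with
strong order $1/2$ for every well posed equation. The second is a fully coupled
forward-backward stochastic difference equation. If it is stable, uniformly in
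the step and the initial data, then the FBSDE is well posed and the order is again
$1/2$. An example shows that this difference equation can have spurious solutions
for every step even though the FBSDE is well posed.

\textbf{Keywords}: forward-backward stochastic differential equations;
forward-backward stochastic difference equations; $L^2$-regularity; stability;
strong convergence; monotone condition

\section{Introduction}

Most numerical methods for the forward-backward stochastic differential equation
(FBSDE)
\begin{equation}
\left\{
\begin{array}{rcl}
dX_s&=&b(s,X_s,Y_s,Z_s)\,ds+\sigma(s,X_s,Y_s,Z_s)\,dW_s,\\
dY_s&=&-f(s,X_s,Y_s,Z_s)\,ds+Z_s\,dW_s,\\
X_t&=&x,\qquad Y_T=g(X_T)
\end{array}
\right. \label{fbsde}
\end{equation}
begin by discretizing time, and their accuracy depends on the time regularity of
$Z$. For decoupled equations with Lipschitz coefficients, J. Zhang \cite{z04}
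proved that $Z$ lies within $L^2$ distance $O(\sqrt\tau)$ of an adapted step
process with step $\tau$. This $L^2$-regularity gives the Euler scheme its strong
order $1/2$; see also \cite{bt04}, \cite{mz02}. The theory has been extended to
many coupled equations in which $\sigma$ does not contain $z$. We mention Delarue
and Menozzi \cite{dm06}, Bender and Zhang \cite{bz08}, Han and Long \cite{hl20},
Reisinger, Stockinger and Zhang \cite{rsz-path}, and Bender and Flierl
\cite{bf26}.

Less is known when $\sigma$ contains $z$, although this is the usual form of the
Hamiltonian system of a control problem with controlled diffusion. Substituting
the decoupling field $Y_s=u(s,X_s)$ no longer produces a Lipschitz forward
equation, since $Z$ depends on the gradient of the merely Lipschitz function $u$.
Ji and Liu \cite{jl18} studied the control of fully coupled forward-backward
stochastic difference equations (FBS$\Delta$Es) of this kind under a monotone
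condition. Also under monotonicity, Reisinger, Stockinger and Zhang
\cite{rsz-post} proved stability of the Euler scheme, and their error bound
contains the regularity modulus of the solution. Regularity is studied by coupling
on the Wiener space in \cite{zhou25}. Recently X. Zhang \cite{z26} obtained the
order $1/2$ under a contraction condition, which requires the product of the
Lipschitz constants of $g$ and of $z\mapsto\sigma$ to be less than one. To our
knowledge, the literature contains no general $L^2$-regularity theorem for
Lipschitz coefficients beyond such smallness conditions.

In this paper we show that the $L^2$ stability estimate itself implies the
regularity, whatever its origin. The coefficients are deterministic, Lipschitz in
space and $1/2$-H\"older in time. Regard $v=(Y_t,Z)$ as a control and solve both
equations in (\ref{fbsde}) forward. We call (\ref{fbsde}) \emph{well posed} if for
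every $(t,x)$ it has a solution $\bar v$ and
\[
\|v-\bar v\|^2\le K\,\E|Y_T-g(X_T)|^2\quad\text{for all }v,
\]
with $K$ independent of $(t,x)$. Our first result, Theorem \ref{thm-reg}, is that
every well posed equation has the $L^2$-regularity of order $1/2$.

To describe the consequences, let $\tau=(T-t)/m$, $t_i=t+i\tau$ and
$\Delta W_i=W_{t_{i+1}}-W_{t_i}$. Consider
\begin{equation}
\left\{
\begin{array}{rcl}
\Delta X_i&=&\tau b_i+\sigma_i\Delta W_i,\\
\Delta Y_i&=&-\tau f_{i+1}+Z_i\Delta W_i+\Delta N_i,\\
X_0&=&x,
\end{array}
\right. \label{scheme}
\end{equation}
where $\varphi_i=\varphi(t_i,X_i,Y_i,Z_i)$ for $\varphi=b,\sigma,f$ and $i<m$,
$f_m=0$, and $N$ is a martingale orthogonal to $W$. As in \cite{jl18}, the
generator is evaluated at time $i+1$. There are two ways to treat the terminal
condition.

\medskip
Problem 1 (least squares system): take $N=0$ and minimize over $(Y_0,Z)$ the cost
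\begin{equation}
J_m=\E|Y_m-g(X_m)|^2. \label{cost}
\end{equation}

Problem 2 (fully coupled FBS$\Delta$E): find $(X,Y,Z,N)$ satisfying
(\ref{scheme}) and
\begin{equation}
Y_m=g(X_m). \label{terminal}
\end{equation}

Problem 1 is the formulation behind the steepest descent method \cite{cz05} and
the deep BSDE method \cite{hl20}. We prove that well-posedness of (\ref{fbsde}) is
equivalent to stability and consistency of Problem 1, and that its near-minimizers
then converge with order $1/2$ (Theorem \ref{thm-ls}). For Problem 2 we prove a
theorem of Lax--Richtmyer type \cite{lr56} with a rate. If the FBS$\Delta$E is
stable, uniformly in the step and the initial data, then (\ref{fbsde}) is well
posed and the order is $1/2$ (Theorem \ref{thm-lax}). Existence for the continuous
equation is a conclusion here. The theorem applies under the monotone conditions
of Peng and Wu \cite{pw99}, on any horizon (Corollary \ref{cor-mon}). Its converse
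is false: a well posed equation may have an FBS$\Delta$E with a spurious solution
for every step (Theorem \ref{thm-ex}).

The proofs rest on two techniques. The first concerns the derivative
$\Gamma=\binom{\Phi}{\Psi}$ of $(X,Y)$ with respect to $x$. Stability gives a
reverse H\"older inequality for $\Gamma$, and hence a matrix supermartingale $U$
comparable to $\Gamma^*\Gamma$. We show that the bounded process
\[
H=\Gamma U^{-1}\Gamma^*
\]
controls the sum of the squared relative increments of $\Gamma$. For scalar
stochastic exponentials, the passage from a reverse H\"older inequality to a BMO
bound is classical \cite{k94}. The matrix case is studied in \cite{dt10},
\cite{j22}, where the BMO bound is a hypothesis. Our computation is a quantitative
use of the joint convexity of $\Gamma U^{-1}\Gamma^*$ \cite{lr74}. It shows that
$\Phi$ stays invertible and that $P=\Psi\Phi^{-1}$ has bounded mean quadratic
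variation. The quotient $\Psi\Phi^{-1}$ was used by Tang \cite{t03} for linear
quadratic control, and it corresponds to the characteristic BSDE of \cite{mwzz15}.

The second technique is to test stability on a very short interval. This shows
that the algebraic equation $z=P_s\sigma(s,X_s,Y_s,z)$, which $Z_s$ solves, is
itself stable. The regularity of $P$ then passes to $Z$. We never smooth the
coefficients, since we do not know that smoothing preserves well-posedness. We
differentiate instead at almost every initial state, following an idea of Bouleau
and Hirsch \cite{bh91}.

Section 2 contains the definitions and the lemmas common to continuous and
discrete time. The regularity theorem is proved in section 3. Problem 1 is treated
in section 4 and Problem 2 in section 5.

\section{Preliminaries and model formulation}

Let $W$ be a $d$-dimensional Brownian motion. The processes $X$, $Y$, $Z$ take
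values in $\R^n$, $\R^k$, $\R^{k\times d}$. When the initial time is $t$, we let
$\F_s$ be the completed $\sigma$-algebra generated by the increments of $W$ on
$[t,s]$, and $\E_s=\E[\,\cdot\,|\F_s]$. For a matrix $M$, we write $|M|$ for the
Hilbert--Schmidt norm, $M^*$ for the transpose and $M^+$ for the Moore--Penrose
inverse. Symmetric matrices are ordered as quadratic forms. Put
\[
\lambda=(x,y,z),\qquad S=\binom{X}{Y},\qquad
B(s,\lambda)=\binom{b(s,\lambda)}{-f(s,\lambda)},\qquad
\Sigma(s,\lambda)=\binom{\sigma(s,\lambda)}{z}.
\]
The following assumption is in force throughout.

\begin{assumption}
\label{ass}The coefficients are deterministic, $g$ is $L$-Lipschitz, and
$|g(0)|\le L$. For $\varphi=b,\sigma,f$, we have $|\varphi(s,0)|\le L$ and
\[
|\varphi(s,\lambda)-\varphi(s',\lambda')|\le
L\big(|\lambda-\lambda'|+(1+|\lambda|)|s-s'|^{1/2}\big).
\]
\end{assumption}

Fix $(t,x)\in[0,T)\times\R^n$. A \emph{control} is a pair $v=(y,Z)$ with
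$y\in\R^k$, $Z$ progressively measurable, and
$\|v\|^2=|y|^2+\E\int_t^T|Z_s|^2ds<\infty$. Its state and cost are given by
\begin{equation}
dS_s=B(s,S_s,Z_s)\,ds+\Sigma(s,S_s,Z_s)\,dW_s,\quad S_t=\binom xy,\qquad
J(v)=\E|Y_T-g(X_T)|^2. \label{forward}
\end{equation}
The square integrable solutions of (\ref{fbsde}) are the controls with zero cost.

\begin{definition}
The FBSDE (\ref{fbsde}) is well posed if there is $K$ with the following property.
For every $(t,x)$ there is a control $\bar v^{t,x}$ with $J(\bar v^{t,x})=0$ and
\begin{equation}
\|v-\bar v^{t,x}\|^2\le KJ(v)\quad\text{for all controls }v. \label{wp}
\end{equation}
\end{definition}

\begin{remark}
Any control solves (\ref{fbsde}) with $g$ replaced by $g+\xi$, where
$\xi=Y_T-g(X_T)$. Thus (\ref{wp}) is the usual a priori estimate (see, e.g.,
\cite{y22}), in the special case where only the terminal condition is perturbed.
\end{remark}

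A \emph{discrete control} is a triple $v=(y,Z,N)$ in which $Z_i$ and $N_i$ are
square integrable functions of $\Delta W_0,\dots,\Delta W_{i-1}$, with $N_0=0$,
$\E_{t_i}\Delta N_i=0$ and $\E_{t_i}[\Delta N_i\Delta W_i^*]=0$. We identify $Z$
with a step process and put
\[
\|v\|^2=|y|^2+\tau\sum_{i<m}\E|Z_i|^2+\E|N_m|^2.
\]
We always take $\tau L\le1/2$. Then $y\mapsto y+\tau f(s,x,y,z)$ has a
$2$-Lipschitz inverse, so (\ref{scheme}) can be solved forward from $Y_0=y$. Denote
the state by $S^m$ and the cost (\ref{cost}) by $J_m(v)$. A discrete control with
$N=0$ is also a control for (\ref{forward}).

\begin{definition}
The FBS$\Delta$E (\ref{scheme}), (\ref{terminal}) is stable if there are $K$ and
$\tau_0>0$ with the following property. For every $(t,x,m)$ with $\tau\le\tau_0$
there is a discrete control $\bar v_m^{t,x}$ with $J_m(\bar v_m^{t,x})=0$ and
\begin{equation}
\|v-\bar v_m^{t,x}\|^2\le KJ_m(v)\quad\text{for all discrete controls }v.
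\label{stable}
\end{equation}
\end{definition}

Below, $C$ denotes a constant depending only on $n,k,d,T,L$ and on the constants
$K,\tau_0$ of the hypothesis being used.

\begin{lemma}
\label{lem-forward}(i) In continuous and in discrete time, the states associated
with $(x,v)$ and $(x',v')$ satisfy
\[
\E\sup|S|^2\le C(1+|x|^2+\|v\|^2),\qquad
\E\sup|S-S'|^2\le C(|x-x'|^2+\|v-v'\|^2).
\]
(ii) For a discrete control with $N=0$,
\[
\E\max_i|S^m_i-S_{t_i}|^2+\big|J_m(v)^{1/2}-J(v)^{1/2}\big|^2
\le C\tau(1+|x|^2+\|v\|^2).
\]
This remains true if each $Z_i$ is only assumed to be in $L^2(\F_{t_i})$.
\end{lemma}

\begin{proof}
Part (i) follows from the inequalities of Doob and Gronwall. In discrete time one
also uses the $2$-Lipschitz inverse above and $\E\max_i|\tau Z_i|^2\le\tau\|v\|^2$.

For (ii), put $R=\tau(1+|x|^2+\|v\|^2)$. Summing (\ref{scheme}) gives
\[
S_i^m=\binom xy+\sum_{j<i}\big(\tau B(t_j,S_j^m,Z_j)
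+\Sigma(t_j,S_j^m,Z_j)\Delta W_j\big)+\binom{0}{\tau f_0-\tau f_i}.
\]
By (i), $\E\max_i|\tau f_i|^2\le CR$ and
\[
\sum_j\int_{t_j}^{t_{j+1}}\E|S_s-S_{t_j}|^2ds
\le C\tau\,\E\int_t^T(|B|^2+|\Sigma|^2)(s,S_s,Z_s)\,ds\le CR.
\]
Freezing the time variable in the coefficients also causes a mean square error of
at most $CR$. Subtract (\ref{forward}) and apply the same two inequalities.
\end{proof}

The next lemma is the main tool. Fix $\kappa\ge1$. Let
$\Gamma=\binom\Phi\Psi\in\R^{(n+k)\times n}$ with $\Phi\in\R^{n\times n}$, and let
$U$ be a symmetric $n\times n$ matrix. We call $(\Gamma,U)$ \emph{admissible} if
\begin{equation}
\kappa^{-1}\Gamma^*\Gamma\le U\le\kappa\,\Phi^*\Phi. \label{adm}
\end{equation}
For such a pair define
\[
H=\Gamma U^+\Gamma^*,\qquad V=2\kappa^2\big(\kappa\tr H+|H|^2\big).
\]
The operator norm of $\Gamma(U^+)^{1/2}$ is at most $\sqrt\kappa$. Hence
$0\le H\le\kappa I$, and $0\le V\le4n\kappa^4$ because $H$ has rank at most $n$.

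\begin{lemma}
\label{lem-key}Let $(\Gamma,U)$ and $(\Gamma',U')$ be random admissible pairs with
$\Gamma,\Gamma'$ square integrable. Suppose that the first pair is measurable for
a $\sigma$-algebra $\G$ and that $\E[U'|\G]\le U$. On $\{\det\Phi\ne0\}$, the matrix
$D=(\Gamma'-\Gamma)\Phi^{-1}$ satisfies
\begin{equation}
\E[|D|^2|\G]\le\E[V'|\G]-V+C_\kappa\big|\E[D|\G]\big|, \label{key}
\end{equation}
where $C_\kappa$ depends only on $\kappa$ and the dimensions. If $\Phi'$ is also
invertible, then
\begin{equation}
|\Psi'\Phi'^{-1}-\Psi\Phi^{-1}|\le(1+\kappa)|D|. \label{quot}
\end{equation}
\end{lemma}

\begin{proof}
Write $\E_\G$ for the conditional expectation. On $\{\det\Phi\neq0\}$ the matrix
$U$ is invertible. Set
\[
\Xi=\Gamma U^{-1},\qquad\Lambda=(\Gamma'-\Gamma)\Xi^*,\qquad
R=\Gamma'-\Xi U',\qquad Q=RU'^+R^*\ge0.
\]
By (\ref{adm}), $U'$ and $\Gamma'$ have the same kernel, so
$\Gamma'U'^+U'=\Gamma'$. Since $\Gamma'\Xi^*=H+\Lambda$, we get
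\begin{align}
Q&=H'-2H-\Lambda-\Lambda^*+\Xi U'\Xi^*,\label{id1}\\
RU'^+\Gamma'^*&=H'-H-\Lambda^*.\label{id2}
\end{align}
The left side of (\ref{id2}) is the product of $R(U'^+)^{1/2}$ and a matrix of
operator norm at most $\sqrt\kappa$. Therefore
\begin{equation}
|\Lambda|^2\le2|H'-H|^2+2\kappa\tr Q. \label{lam}
\end{equation}
As $\Xi\,\E_\G[U']\,\Xi^*\le\Xi U\Xi^*=H$, identity (\ref{id1}) gives the matrix
inequality
\[
0\le\E_\G Q\le\E_\G[H'-H]-\E_\G[\Lambda+\Lambda^*].
\]
Taking its inner product with the nonnegative matrices $I$ and $H$, we obtain
\begin{align*}
\E_\G\tr Q&\le\E_\G\tr H'-\tr H+C_\kappa|\E_\G\Lambda|,\\
\E_\G|H'-H|^2&=\E_\G|H'|^2-|H|^2-2\langle H,\E_\G[H'-H]\rangle
\le\E_\G|H'|^2-|H|^2+C_\kappa|\E_\G\Lambda|.
\end{align*}
Finally $\Lambda=D(\Phi U^{-1/2})(\Gamma U^{-1/2})^*$, and each of the last two
factors has $n$ singular values in $[\kappa^{-1/2},\kappa^{1/2}]$. Thus
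$|D|\le\kappa|\Lambda|$ and $|\E_\G\Lambda|\le\kappa|\E_\G D|$. Inserting these
bounds in (\ref{lam}) proves (\ref{key}).

For (\ref{quot}), put $P=\Psi\Phi^{-1}$ and $P'=\Psi'\Phi'^{-1}$. The operator norm
of $P'$ is at most $\kappa$ by (\ref{adm}), and
$(P'-P)\Phi=(\Psi'-\Psi)-P'(\Phi'-\Phi)$.
\end{proof}

We shall sum (\ref{key}) with weights. Let $(A_i)_{i\le m}$ be a submartingale with
values in $[0,c]$, and let $(w_i)$ be nonnegative and adapted. Put
$w_i^\sharp=\max_{j\le i}w_j$ and $w_{-1}^\sharp=0$, and suppose these are
integrable. Summation by parts gives
\begin{equation}
\sum_{i<m}\E[w_i\Delta A_i]\le\sum_{i<m}\E[w_i^\sharp\Delta A_i]
=\sum_{i<m}\E\big[(w_i^\sharp-w_{i-1}^\sharp)(A_m-A_i)\big]
\le c\,\E\max_iw_i. \label{abel}
\end{equation}

Recall that a Lipschitz map from $\R^n$ into a separable Hilbert space is
Fr\'echet differentiable almost everywhere (Rademacher's theorem).

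\begin{lemma}
\label{lem-chain}Let $F:\R^n\to L^2(\Omega;\R^n)$ and $w:\R^n\to\R^k$ be Lipschitz.
Suppose that for a.e. $x$ the derivative $\Phi(x)$ of $F$ is a.s. invertible. Then
for a.e. $x$, the function $w$ is a.s. differentiable at $F(x)$, and the derivative
of $w\circ F$ at $x$ is $Dw(F(x))\Phi(x)$.
\end{lemma}

\begin{proof}
Take jointly measurable versions and integrate by parts against a countable dense
family of test functions. This shows that for a.e. $\omega$ the map
$F(\cdot,\omega)$ is in $W^{1,2}_{loc}$, with the a.e. invertible weak derivative
$\Phi(\cdot,\omega)$. In any ball, outside a set of arbitrarily small measure, a
Sobolev map and its derivative agree with a $C^1$ map and its derivative
\cite[Section 6.6]{eg92}. By the inverse function theorem, the preimage of a
Lebesgue null set under $F(\cdot,\omega)$ is therefore null. Apply this to the set
where $w$ is not differentiable, and use Fubini's theorem. The formula follows by
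taking difference quotients along an a.s. convergent subsequence.
\end{proof}

\section{Regularity for the fully coupled FBSDE system}

In this section we suppose that (\ref{fbsde}) is well posed. Use the controls $0$
and $\bar v^{t,x'}$ in (\ref{wp}). By Lemma \ref{lem-forward},
\begin{equation}
\|\bar v^{t,x}\|\le C(1+|x|),\qquad
\|\bar v^{t,x}-\bar v^{t,x'}\|\le C|x-x'|. \label{lip}
\end{equation}
Write $\bar v^{t,x}=(u(t,x),Z^{t,x})$ and $u(T,\cdot)=g$. In the proofs we take the
initial time to be $0$; the constants are the same for later initial times.

Let $(S,Z)$ and $(S',Z')$ be the solutions starting from $x$ and $x'$.
Conditionally on $\F_s$, their restrictions to $[s,T]$ solve (\ref{fbsde}) from
$(s,X_s)$ and $(s,X'_s)$. Solutions are unique by (\ref{wp}). Hence $Y_s=u(s,X_s)$
and
\begin{equation}
\E_s\Big[\sup_{r\ge s}|S_r-S'_r|^2+\int_s^T|Z_r-Z'_r|^2dr\Big]\le C|X_s-X'_s|^2.
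\label{cond}
\end{equation}
The relation $Y_s=u(s,X_s)$ for the solution starting from $(t,x)$ also shows that
$u$ is right continuous in time. So $u$ is Borel.

Write $B_s$, $\Sigma_s$, $\sigma_s$ for the coefficients along the solution. The map
$x\mapsto(S_0,B_\cdot,\Sigma_\cdot)$ is Lipschitz into a Hilbert space. Fix a point
$x$ where it is differentiable. Then $S$ has the derivative
\[
\Gamma_s=\binom{\Phi_s}{\Psi_s}=\Gamma_0+\int_0^s\beta_r\,dr
+\sum_{j=1}^d\int_0^s\alpha_r^j\,dW_r^j,\qquad\Phi_0=I.
\]
For a vector or matrix $e$, put $|\alpha_re|^2=\sum_j|\alpha_r^je|^2$. Note that $Z$
is a block of $\Sigma$. Passing to the limit in difference quotients, we obtain
from (\ref{cond}) and the Lipschitz condition that, for $e\in\R^n$,
\begin{gather}
\E_s\Big[\sup_{r\ge s}|\Gamma_re|^2+\int_s^T(|\beta_re|^2+|\alpha_re|^2)\,dr\Big]
\le C|\Phi_se|^2,\label{rh}\\
|\beta_re|\le C(|\Gamma_re|+|\alpha_re|).\label{drift}
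\end{gather}
These hold for all rational $e$ simultaneously. Hence they extend to all $e$, and
(\ref{rh}) extends to $\F_s$-measurable $e$.

\begin{lemma}
\label{lem-P}Almost surely, $\Phi_s$ is invertible for all $s$. The process
$P=\Psi\Phi^{-1}$ is continuous and $|P|\le C$. There is an adapted process $A$ with
$0\le A\le C$ such that
\begin{equation}
\E_s\sup_{s\le r\le s'}|P_r-P_s|^2\le\E_sA_{s'}-A_s,\qquad s\le s'. \label{Pvar}
\end{equation}
\end{lemma}

\begin{proof}
Define
\[
U_s=\E_s\Big[\Gamma_T^*\Gamma_T+\int_s^T\beta_r^*\beta_r\,dr\Big].
\]
Then $\E_sU_{s'}\le U_s$. From $\Gamma_s=\E_s[\Gamma_T-\int_s^T\beta_rdr]$ we get
$\Gamma_s^*\Gamma_s\le(1+T)U_s$, and (\ref{rh}) gives $U_s\le C\Phi_s^*\Phi_s$. So
$(\Gamma_s,U_s)$ is admissible for a fixed $\kappa$. Let $V_s$ be the corresponding
bounded variable.

Let $h=s'-s$. On $\{\det\Phi_s\ne0\}$ put
\[
a=\E_s\int_s^{s'}|\alpha_r\Phi_s^{-1}|^2dr,\qquad
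q^2=\E_s\Big(\int_s^{s'}|\beta_r\Phi_s^{-1}|\,dr\Big)^2.
\]
By (\ref{rh}) and (\ref{drift}), $a\le C$ and $q^2\le Ch(h+a)\le Ch$. The matrix
$D=(\Gamma_{s'}-\Gamma_s)\Phi_s^{-1}$ satisfies $|\E_sD|\le q$ and
$a\le2\E_s|D|^2+2q^2$. Thus Lemma \ref{lem-key} gives
\[
a\le2(\E_sV_{s'}-V_s)+Ch+C\sqrt{ha}.
\]
By Young's inequality,
\begin{equation}
a\le4(\E_sV_{s'}-V_s)+Ch. \label{abound}
\end{equation}

Let $\vartheta$ be the first time at which $\det\Phi=0$, with $\vartheta=\infty$ if
there is none. For a partition $(t_i)$, sum (\ref{abound}) up to the first index at
which $\Phi_{t_i}$ is singular. Since $V$ is bounded,
\[
\E\sum_i\mathbf 1_{\{t_i<\vartheta\}}
\int_{t_i}^{t_{i+1}}|\alpha_r\Phi_{t_i}^{-1}|^2dr\le C.
\]
Let the mesh tend to zero. Fatou's lemma gives
$\E\int_0^{\vartheta\wedge T}|\alpha_r\Phi_r^{-1}|^2dr\le C$. By (\ref{rh}) and
continuity, $|\Gamma_re|\le C|\Phi_re|$ for all $r$ and $e$. So
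$|\beta\Phi^{-1}|\le C(1+|\alpha\Phi^{-1}|)$ before $\vartheta$. By It\^o's formula,
the drift and the quadratic variation density of $\log|\det\Phi|$ are bounded there
by $C(1+|\alpha\Phi^{-1}|^2)$. Hence $\log|\det\Phi|$ has a finite limit at
$\vartheta\wedge T$, and $\vartheta=\infty$ a.s. It follows that $P$ is continuous
and bounded.

Finally, (\ref{quot}) and Doob's inequality bound the left side of (\ref{Pvar}) by
$C(a+q^2)$. In view of (\ref{abound}), we can take $A_s=C_1V_s+C_2s$ with suitable
constants.
\end{proof}

\begin{lemma}
\label{lem-rep}For a.e. $x$, the following holds for a.e. $(s,\omega)$: the function
$u(s,\cdot)$ is differentiable at $X_s$, its derivative there is $P_s$, and
$Z_s=P_s\sigma_s$.
\end{lemma}

\begin{proof}
The first two assertions follow from Lemmas \ref{lem-chain} and \ref{lem-P} and
Fubini's theorem. Fix $s>0$ at which they hold a.s. and at which
$\delta^{-1}\int_{s-\delta}^s\E|\Sigma_r-\Sigma_s|^2dr\to0$ as $\delta\to0$. Almost
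every $s$ has these properties. Put
$\Sigma^\delta=\binom{\sigma^\delta}{Z^\delta}=\E_{s-\delta}\Sigma_s$. Then
$\Sigma^\delta\to\Sigma_s$ in $L^2$, and
\[
S_s=S_{s-\delta}+\Sigma^\delta(W_s-W_{s-\delta})+o(\sqrt\delta)\quad\text{in }L^2.
\]
Let $\widetilde S_s$ be obtained from $S_s$ by replacing the increments of $W$ on
$[s-\delta,s]$ with those of an independent Brownian motion. Then
\[
\delta^{-1/2}(\widetilde S_s-S_s)=\Sigma^\delta G_\delta+o(1)\quad\text{in }L^2,
\]
where $G_\delta$ has law $N(0,2I)$ and is independent of $\F_{s-\delta}$.

Both $S_s$ and $\widetilde S_s$ lie on the graph of $u(s,\cdot)$. Differentiability
at $X_s$ gives $(Z^\delta-P_s\sigma^\delta)G_\delta\to0$ in probability. By
continuity we may replace $P_s$ by $P_{s-\delta}$. The matrix
$Z^\delta-P_{s-\delta}\sigma^\delta$ is independent of $G_\delta$, so it tends to
zero in probability. Its limit is $Z_s-P_s\sigma_s$.
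\end{proof}

\begin{lemma}
\label{lem-alg}Let $s\in(0,T)$, and suppose that $u(s,\cdot)$ has derivative $p$ at a
point $x$. Put $y=u(s,x)$ and $\rho(z)=z-p\,\sigma(s,x,y,z)$. Then
\[
|z-z'|\le C\big(|\rho(z)|+|\rho(z')|\big)\quad\text{for all }z,z'\in\R^{k\times d}.
\]
\end{lemma}

\begin{proof}
Start from $(s-\delta,x)$ and use the following control. Its initial value is $y$,
its integrand is the constant $z$ on $[s-\delta,s]$, and after time $s$ its
integrand is $Z^{s,X_s}$. Conditionally on $\F_s$, compare its state with the
solution starting from $(s,X_s)$. Lemma \ref{lem-forward}(i) shows that the cost is
at most $C\E|Y_s-u(s,X_s)|^2$.

Let $\Delta W=W_s-W_{s-\delta}$. In $L^2$ we have
\[
X_s=x+\sigma(s,x,y,z)\Delta W+O(\delta),\qquad Y_s=y+z\Delta W+O(\delta).
\]
Since $u(s,\cdot)$ is Lipschitz and differentiable at $x$, dominated convergence
gives $Y_s-u(s,X_s)=\rho(z)\Delta W+o(\sqrt\delta)$ in $L^2$. By (\ref{wp}),
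\[
\frac1\delta\,\E\int_{s-\delta}^s|z-Z_r^{s-\delta,x}|^2dr\le C|\rho(z)|^2+o(1).
\]
The same holds for $z'$, with the same process $Z^{s-\delta,x}$. Use the triangle
inequality and let $\delta\to0$.
\end{proof}

We now obtain the regularity theorem.

\begin{theorem}
\label{thm-reg}Suppose that Assumption \ref{ass} holds and (\ref{fbsde}) is well
posed. Let $(X,Y,Z)$ be the solution starting from $(t,x)$, and let $\pi=(t_i)$ be
any partition of $[t,T]$, with mesh $|\pi|$. Put
$\widehat Z_i=(t_{i+1}-t_i)^{-1}\E_{t_i}\int_{t_i}^{t_{i+1}}Z_s\,ds$.

(i) For every $x$, we have $|Z_s|\le C(1+|X_s|)$ for a.e. $(s,\omega)$, and
\begin{equation}
\sum_i\E\int_{t_i}^{t_{i+1}}|Z_s-\widehat Z_i|^2ds\le C(1+|x|^2)\,|\pi|.
\label{reg}
\end{equation}

(ii) For a.e. $x$, we have $Z_s=D_xu(s,X_s)\,\sigma(s,X_s,Y_s,Z_s)$ for a.e.
$(s,\omega)$. Moreover $Z$ has a continuous version, and for every $\pi$,
\begin{equation}
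\sum_i\E\sup_{t_i\le s\le t_{i+1}}|Z_s-Z_{t_i}|^2\le C(1+|x|^2). \label{qv}
\end{equation}
\end{theorem}

\begin{proof}
Take $x$ as in Lemma \ref{lem-rep}. By that lemma and Lemma \ref{lem-alg}, for a.e.
$\omega$ there is a set of times of full measure on which $Z_r=P_r\sigma_r$ and
\[
|Z_r-z|\le C|z-P_r\sigma(r,X_r,Y_r,z)|\quad\text{for all }z.
\]
The choice $z=0$, together with $|Y_r|\le C(1+|X_r|)$, gives $|Z_r|\le C(1+|X_r|)$.
For two such times $s<r$, the choice $z=Z_s=P_s\sigma_s$ gives
\begin{equation}
|Z_r-Z_s|\le C(1+|X_s|)\big(|P_r-P_s|+\sqrt{r-s}\big)+C|S_r-S_s|. \label{Zinc}
\end{equation}
Since $P$ and $S$ are continuous, $Z$ agrees a.e. with a continuous adapted
process, for which (\ref{Zinc}) holds at all times.

By (\ref{Pvar}), $A$ is a bounded submartingale. Hence (\ref{abel}) gives
\[
\sum_i\E\Big[(1+|X_{t_i}|^2)\sup_{t_i\le r\le t_{i+1}}|P_r-P_{t_i}|^2\Big]
\le C\,\E\sup_s(1+|X_s|^2)\le C(1+|x|^2).
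\]
Also,
\[
\sum_i\E\sup_{t_i\le r\le t_{i+1}}|S_r-S_{t_i}|^2
\le C\,\E\int_t^T(|B_s|^2+|\Sigma_s|^2)\,ds\le C(1+|x|^2).
\]
These two bounds and (\ref{Zinc}) prove (\ref{qv}).

The process $\widehat Z$ is the orthogonal projection of $Z$ onto the adapted step
processes on $\pi$. Thus (\ref{qv}) implies (\ref{reg}) for a.e. $x$. By
(\ref{lip}), both assertions in (i) extend to every $x$.
\end{proof}

\begin{remark}
The order in (\ref{reg}) is optimal. For $b=f=0$, $\sigma=1$ and $g=\sin$, the
process $Z$ is a nonconstant martingale, and on uniform grids the left side of
(\ref{reg}) is asymptotic to $\frac\tau2\E|Z_T-Z_t|^2$.
\end{remark}

\begin{remark}
Existence, uniqueness and Lipschitz dependence on $x$ cannot replace (\ref{wp}).
In dimension one, take $b=f=0$, $g(x)=x$ and $\sigma(s,z)=z-q(z)+q(\zeta(s))$, with
$q$ strictly increasing. Since $X-Y$ is a martingale vanishing at $T$, the only
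solution has $Z=\zeta$. Let $\zeta$ run through whole periods of a sine wave of
amplitude $1/j$ and frequency $\omega_j$ on the $j$-th of a sequence of disjoint
intervals, where $\omega_j$ increases. Let $q$ be odd and Lipschitz, with slope
$1/\omega_j$ on $(\frac1{j+1},\frac1j]$. Then $\sigma$ is Lipschitz in $(s,z)$. If
$\omega_j$ grows fast enough, the left side of (\ref{reg}) violates any prescribed
rate.
\end{remark}

\section{Convergence for the least squares system}

Suppose that (\ref{fbsde}) has the solution $(\bar S,\bar Z)$ from $(t,x)$. The
squared error of a discrete control $v=(y,Z,N)$ is
\[
\Err(v)=\E\max_{i\le m}|S_i^m-\bar S_{t_i}|^2
+\sum_{i<m}\E\int_{t_i}^{t_{i+1}}|Z_i-\bar Z_s|^2ds+\E|N_m|^2.
\]
In this section all discrete controls have $N=0$. We write
$\varepsilon_m=\tau(1+|x|^2)$.

\begin{theorem}
\label{thm-ls}Under Assumption \ref{ass}, the following are equivalent.

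(a) The FBSDE (\ref{fbsde}) is well posed.

(b) Problem 1 is consistent and stable. That is, there are $K$ and $\tau_0>0$ such
that, for all $(t,x,m)$ with $\tau\le\tau_0$ and all discrete controls $v,v'$ with
$N=0$,
\begin{equation}
\inf J_m\le K\varepsilon_m,\qquad
\|v-v'\|^2\le K\big(J_m(v)+J_m(v')+\varepsilon_m\big). \label{ls}
\end{equation}

If they hold, then for $\tau\le1/C$ and every discrete control $v$ with $N=0$,
\begin{equation}
\Err(v)\le C\big(J_m(v)+\varepsilon_m\big). \label{post}
\end{equation}
In particular, $\Err(v)\le C\tau(1+|x|^2)$ whenever $J_m(v)\le\inf J_m+\tau$.
\end{theorem}

\begin{proof}
Assume (a), and write $\bar v=\bar v^{t,x}$. By (\ref{wp}), Lemma
\ref{lem-forward}(ii) and (\ref{lip}),
\[
\|v-\bar v\|^2\le C\big(J_m(v)+\varepsilon_m+\tau\|v-\bar v\|^2\big).
\]
For small $\tau$ the last term can be absorbed. This gives the second inequality in
(\ref{ls}) and, by Lemma \ref{lem-forward}, also (\ref{post}).

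Next let $\widehat v=(u(t,x),\widehat Z)$, with $\widehat Z$ as in Theorem
\ref{thm-reg}. That theorem gives $\|\widehat v-\bar v\|^2\le C\varepsilon_m$. By
Lemma \ref{lem-forward}, $J(\widehat v)\le C\varepsilon_m$ and then
$J_m(\widehat v)\le C\varepsilon_m$. Now $\widehat Z_i$ is a function of
$\Delta W_0,\dots,\Delta W_{i-1}$ and of the Brownian bridges between the grid
points. The bridges are independent of the increments. For almost every fixed
value of the bridges, $\widehat v$ is therefore a discrete control, and
$J_m(\widehat v)$ is the average of the costs of these controls. Hence
$\inf J_m\le C\varepsilon_m$.

Conversely, assume (b). Fix $(t,x)$ and let $m$ run through large powers of $2$.
Choose $v_m$ with $J_m(v_m)\le2K\varepsilon_m$. Taking $v'=0$ in (\ref{ls}) gives
$\|v_m\|\le C(1+|x|)$. For $m'\ge m$, the control $v_m$ is also a discrete control
on the finer grid. Two applications of Lemma \ref{lem-forward}(ii) give
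\[
J(v_m)\le C\varepsilon_m,\qquad J_{m'}(v_m)\le C\varepsilon_m.
\]
So $\|v_m-v_{m'}\|^2\le C\varepsilon_m$ by (\ref{ls}). Let $\bar v$ be the limit of
$v_m$. Since $J$ is continuous, $J(\bar v)=0$.

If $v$ is a discrete control on one of these grids, put $v'=v_m$ in (\ref{ls}) and
let $m\to\infty$. We obtain $\|v-\bar v\|^2\le KJ(v)$. Such $v$ are dense in the
space of controls, so (\ref{wp}) follows.
\end{proof}

\section{Convergence for the fully coupled FBS$\Delta$E system}

Problem 2 differs from Problem 1 by the orthogonal martingale. We first show,
without reference to the continuous equation, that stability forces this
martingale to be small.

\begin{lemma}
\label{lem-N}Suppose that the FBS$\Delta$E is stable. For $\tau\le\tau_0$, its
solution satisfies
\[
|Z_i|\le C(1+|X_i|),\qquad\E|N_m|^2\le C\tau(1+|x|^2).
\]
\end{lemma}

\begin{proof}
Write $\E_i=\E_{t_i}$. The bounds (\ref{lip}) hold for $\bar v_m^{t,x}$, with the
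same proof. Conditionally on the first $i$ increments, the rest of a solution is
the solution starting from $(t_i,X_i)$. So $Y_i$ and $\sqrt\tau Z_i$ are
$C$-Lipschitz functions of $X_i$, bounded by $C(1+|X_i|)$. The same is then true of
\[
\widetilde Y_i=Y_i+\tau f_i=:w_i(X_i),\qquad w_m=g.
\]
With $\widetilde S_i=\binom{X_i}{\widetilde Y_i}$, $B_i=\binom{b_i}{-f_i}$ and
$\Sigma_i=\binom{\sigma_i}{Z_i}$, the system (\ref{scheme}) reads
\begin{equation}
\Delta\widetilde S_i=\tau B_i+\Sigma_i\Delta W_i+\binom0{\Delta N_i}.
\label{explicit}
\end{equation}

We first bound $Z$. Start from $(t_i,x)$ and use the control with initial value
$w_{i+1}(x)$, with $Z_i=0$ and $\Delta N_i=0$. After this step use the $Z$ and
$\Delta N$ of the solution starting from $(t_{i+1},X_{i+1})$. At time $t_{i+1}$, the
backward component differs from that of this solution by at most
$2|w_{i+1}(x)-w_{i+1}(X_{i+1})|$. By Lemma \ref{lem-forward}(i), the cost is at most
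\[
C\,\E|X_{i+1}-x|^2\le C\tau(1+|x|^2).
\]
By (\ref{stable}), the true solution from $(t_i,x)$ satisfies
$\tau|Z_i|^2\le C\tau(1+|x|^2)$. This proves the first assertion, and it gives
$|\sigma_i|\le C(1+|X_i|)$.

For the second assertion we may assume that $\tau$ is small, since
$\E|N_m|^2\le C(1+|x|^2)$. By continuity it suffices to treat a.e. initial state
$x$. Differentiating (\ref{explicit}) in $x$, we get
\[
\Delta\Gamma_i=\tau\beta_i+\sum_j\alpha_i^j\Delta W_i^j+\binom0{\nu_i},\qquad
\Gamma_i=\binom{\Phi_i}{\Psi_i},\qquad\Phi_0=I,
\]
where $\E_i\nu_i=0$ and $\E_i[\nu_i\Delta W_i^j]=0$. As in (\ref{rh}) and
(\ref{drift}),
\[
\E_i\Big[|\Gamma_me|^2+\tau\sum_{j\ge i}|\beta_je|^2\Big]\le C|\Phi_ie|^2,\qquad
|\beta_ie|\le C(|\Phi_ie|+|\alpha_ie|).
\]
In particular $\tau|\beta_ie|\le C\sqrt\tau|\Phi_ie|\le\frac12|\Phi_ie|$. Given
$\F_{t_i}$, the determinant of $\Phi_{i+1}$ is a polynomial in $\Delta W_i$. If
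$\Phi_i$ is invertible, this polynomial does not vanish at $0$. By induction, all
$\Phi_i$ are a.s. invertible.

Let $U_i=\E_i[\Gamma_m^*\Gamma_m+\tau\sum_{j\ge i}\beta_j^*\beta_j]$. As in Lemma
\ref{lem-P}, the pairs $(\Gamma_i,U_i)$ are admissible and $\E_iU_{i+1}\le U_i$. For
$D_i=\Delta\Gamma_i\,\Phi_i^{-1}$, orthogonality gives
$\tau|\alpha_i\Phi_i^{-1}|^2\le\E_i|D_i|^2$. Therefore
\[
|\E_iD_i|=\tau|\beta_i\Phi_i^{-1}|\le C\tau+C\big(\tau\,\E_i|D_i|^2\big)^{1/2}.
\]
Lemma \ref{lem-key} and Young's inequality give
$\E_i|D_i|^2\le2\E_i\Delta V_i+C\tau$. Put $P_i=\Psi_i\Phi_i^{-1}$. By (\ref{quot}),
\begin{equation}
\E_i|\Delta P_i|^2\le\E_i\Delta A_i \label{dP}
\end{equation}
for an adapted process with $0\le A_i\le C$.

By Lemma \ref{lem-chain}, for a.e. $x$ the function $w_{i+1}$ is a.s. differentiable
at $X_{i+1}$, with derivative $P_{i+1}$. Given $\F_{t_i}$, consider the Lipschitz
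function
\[
F(\xi)=w_{i+1}(X_i+\tau b_i+\sigma_i\xi)-P_i\sigma_i\xi,\qquad\xi\in\R^d.
\]
Almost surely,
\[
F(\Delta W_i)=Y_i+(Z_i-P_i\sigma_i)\Delta W_i+\Delta N_i,\qquad
DF(\Delta W_i)=\Delta P_i\,\sigma_i.
\]
Thus $\E_i|\Delta N_i|^2$ is at most the conditional variance of $F(\Delta W_i)$. The
Gaussian Poincar\'e inequality and (\ref{dP}) yield
\[
\E_i|\Delta N_i|^2\le\tau|\sigma_i|^2\,\E_i|\Delta P_i|^2
\le C\tau(1+|X_i|^2)\,\E_i\Delta A_i.
\]
Sum over $i$ and apply (\ref{abel}).
\end{proof}

\begin{theorem}
\label{thm-lax}Suppose that Assumption \ref{ass} holds and the FBS$\Delta$E
(\ref{scheme}), (\ref{terminal}) is stable. Then the FBSDE (\ref{fbsde}) is well
posed, and for all $(t,x,m)$ with $\tau\le\tau_0$,
\[
\Err(\bar v_m^{t,x})\le C\tau(1+|x|^2).
\]
\end{theorem}

\begin{proof}
Let $v^0$ be obtained from $\bar v_m^{t,x}$ by setting $N=0$. Lemmas
\ref{lem-forward}(i) and \ref{lem-N} give $J_m(v^0)\le C\E|N_m|^2\le C\varepsilon_m$.
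This is the first inequality in (\ref{ls}). The second follows from (\ref{stable})
and the triangle inequality. By Theorem \ref{thm-ls}, the FBSDE is well posed and
$\Err(v^0)\le C\varepsilon_m$ for $\tau\le1/C$. Moreover
$\Err(\bar v_m^{t,x})\le2\Err(v^0)+C\E|N_m|^2$. For larger $\tau$ the assertion
follows from the bound $\Err(\bar v_m^{t,x})\le C(1+|x|^2)$.
\end{proof}

\begin{remark}
If $f_{i+1}$ is replaced by $f_i$ in (\ref{scheme}), we obtain the Euler scheme of
\cite{rsz-post}, \cite{z26}. Theorems \ref{thm-ls} and \ref{thm-lax} hold for it
with the same proofs, taking $\widetilde Y=Y$ in Lemma \ref{lem-N}.
\end{remark}

We now specialize to monotone systems. For $G\in\R^{k\times n}$, write $\delta$ for
the difference between the values at $\lambda$ and $\lambda'$, and put
\[
\mathcal M=-\langle G\delta x,\delta f\rangle+\langle G\delta b,\delta y\rangle
+\langle G\delta\sigma,\delta z\rangle.
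\]

\begin{corollary}
\label{cor-mon}Suppose that Assumption \ref{ass} holds. Suppose also that, for some
$G$ and $\mu>0$, one of the following holds for all $s,\lambda,\lambda'$:

(i) $\mathcal M\le-\mu(|\delta y|^2+|\delta z|^2)$ and
$\langle G\delta x,\delta g\rangle\ge0$;

(ii) $\mathcal M\le-\mu|\delta x|^2$ and
$\langle G\delta x,\delta g\rangle\ge\mu|\delta x|^2$.

\noindent Then the FBS$\Delta$E is stable. Hence the conclusions of Theorems
\ref{thm-reg}, \ref{thm-ls} and \ref{thm-lax} hold for every $T$, with constants
that also depend on $G$ and $\mu$.
\end{corollary}

\begin{proof}
Add adapted square integrable forcing terms to $b,\sigma,f,g$. Take two solutions
with the same $x$, and let $\eta$ be the $L^2$ distance between their forcing terms.
We use the norm $(\tau\sum_{i<m}\E|\cdot|^2)^{1/2}$ for processes and the $L^2$ norm
for terminal values. The product rule of \cite{jl18},
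\[
\Delta\langle GX_i,Y_i\rangle=\langle GX_{i+1},\Delta Y_i\rangle
+\langle G\Delta X_i,Y_i\rangle,
\]
applied to the differences, gives
\[
\E\langle G\delta X_m,\delta g\rangle-\tau\sum_{i<m}\E\mathcal M_i
\le C\eta\big(\|\delta\lambda\|+\|\delta X_m\|\big).
\]
Here we used $\delta X_0=0$ and $f_m=0$. In case (i), the left side controls
$\|\delta Y\|^2+\|\delta Z\|^2$, and Gronwall's inequality for the forward equation
bounds the other terms. In case (ii), it controls
$\|\delta X\|^2+\|\delta X_m\|^2$. For small $\tau$ the other terms are then bounded
by Gronwall's inequality applied to
\[
\E|\delta Y_i|^2+\tau\E|\delta Z_i|^2\le\E|\delta Y_{i+1}+\tau\delta f_{i+1}|^2,
\]
where $\delta f$ now includes the forcing. In both cases
$\|\delta\lambda\|+\|\delta X_m\|\le C\eta$. Summing the backward equation gives
$\|\delta v\|=\|\delta Y_m+\tau\sum_{i\ge1}\delta f_i\|\le C\eta$.

In case (i) the matrix $G^*$ is injective, and in case (ii) so is $G$. The estimate
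is therefore uniform along the segment joining $(b,\sigma,f,g)$ to
$(-G^*y,-G^*z,0,0)$ in case (i), and to $(0,0,Gx,Gx)$ in case (ii). These two systems
are decoupled and solvable for all forcing terms. The method of continuation
\cite{pw99} then gives existence. Finally, any discrete control is a solution with
terminal forcing $Y_m-g(X_m)$, so (\ref{stable}) holds.
\end{proof}

By Theorem \ref{thm-ls}, well-posedness is enough for Problem 1 to converge. It is
not enough for Problem 2.

\begin{theorem}
\label{thm-ex}Let $n=k=3$, $d=1$, $b=f=0$ and $\sigma=z$. There is a Lipschitz
function $g$ such that (\ref{fbsde}) is well posed and its solution from $(0,0)$ is
zero, while for every $m$ the FBS$\Delta$E from $(0,0)$ has a solution whose $Y_0$
is a nonzero vector independent of $m$.
\end{theorem}

\begin{proof}
Let $\xi$ be standard normal. Choose Lipschitz functions
$\theta_1,\theta_2,\theta_3\ge0$ with disjoint compact supports in $(-\infty,0)$ and
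$\E[\xi\theta_j(\xi)]=-1$. Put $\gamma_j(s)=s+\theta_j(s)$, so that
$\E[\xi\gamma(\xi)]=0$. Take $\epsilon>0$ so small that each
$h_j(s)=s-\epsilon\gamma_j(s)$ is increasing. With indices modulo $3$, define
\[
\psi_j(r)=\epsilon r_j+h_j\big(\min(r_j,r_{j+1})\big),\qquad r\in\R^3.
\]
As the supports are disjoint, $\min(\gamma_j(s),\gamma_{j+1}(s))=s$. Hence
\begin{equation}
\psi(\gamma(s))=s\mathbf e,\qquad\mathbf e=(1,1,1)^*. \label{curve}
\end{equation}
In particular $\psi(0)=0$.

We can write $\psi(r)-\psi(r')=M(r-r')$, where $M_{jj}\in[\epsilon,c]$,
$M_{j,j+1}\in[0,c]$ for a fixed $c$, and the other entries vanish. These matrices
form a compact convex set, on which
\[
\det M=\prod_jM_{jj}+\prod_jM_{j,j+1}\ge\epsilon^3.
\]
So $\psi$ is bi-Lipschitz, and it is onto by invariance of domain. Let
$g(x)=x-\psi^{-1}(x)$.

In continuous time, $X-Y=x-y$ for every control. The mismatch $\rho=Y_T-g(X_T)$
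therefore satisfies $X_T=\psi(x-y+\rho)$. For two controls with the same $(t,x)$ we
get $\delta X_T=M(\delta\rho-\delta y)$, with a random matrix $M$ in the set above.
Since $\E\,\delta X_T=0$,
\[
\delta y=(\E M)^{-1}\E[M\delta\rho],\qquad
\E\int_t^T|\delta Z_s|^2ds=\E|\delta X_T|^2.
\]
Thus $\|\delta v\|^2\le K\,\E|\delta\rho|^2$ for a fixed $K$. The control $(g(x),0)$
has zero cost. So the equation is well posed, and its solution from $x=0$ is zero.

In discrete time, let $\xi=\Delta W_{m-1}/\sqrt\tau$. Take $X_i=0$ and
$Y_i=-\E\gamma(\xi)$ for $i<m$, and $Z_i=\Delta N_i=0$ for $i<m-1$. In the last step
take
\[
Z_{m-1}=\mathbf e/\sqrt\tau,\qquad\Delta N_{m-1}=\E\gamma(\xi)-\gamma(\xi).
\]
This increment has mean zero and is orthogonal to $\xi$. We obtain
$X_m=\xi\mathbf e$ and $Y_m=\xi\mathbf e-\gamma(\xi)$, which equals $g(X_m)$ by
(\ref{curve}). The components of $Y_0$ are $-\E\theta_j(\xi)<0$.
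\end{proof}

\end{document}
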